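\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\title{A Pisot dichotomy for the minimal mean digit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the least mean digit with which every positive number can be
written in base $\beta>1$, using non-negative integer digits of any size.
We show that this worst case value is also the value for almost every
number if and only if $\beta$ is not Pisot. It follows that the greedy
expansion can achieve it only in Pisot bases, and we give a new infinite
family of bases in which it does. We also prove Dettmann's conditional
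lower bound unconditionally, and show that it is an equality exactly
when $\beta$ is transcendental.
\end{abstract}

\section{Introduction}
Fix $\beta>1$ and $J\in\Z\cup\{-\infty\}$, and write $\N=\Z_{\geq0}$.
A number $u>0$ has many beta representations
\begin{equation}
u=\sum_{j\geq J}d_j\beta^{-j},\qquad d_j\in\N .
\end{equation}
The mean digit of such a representation is
$\limsup_{n\to\infty}n^{-1}\sum_{j\leq n}d_j$. Following
Dettmann~\cite{D}, let $\bar d_J(\beta,u)$ be the infimum of the mean digit
over all representations of $u$, and put
\begin{equation}
\bar d(\beta)=\sup_{u>0}\bar d_J(\beta,u).
\end{equation}
Allowing only bounded digit sequences gives $\bar d^{(bdd)}(\beta)$, and
allowing only R\'enyi's greedy expansion~\cite{Re} gives
$\bar d^{(\beta E)}(\beta)$. These suprema do not depend on $J$, and
$\bar d\leq\bar d^{(bdd)}\leq\bar d^{(\beta E)}$.

Ref.~\cite{D} proves that $\bar d=\bar d^{(\beta E)}$ on a countable set of
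Pisot numbers, and that $\bar d<\bar d^{(\beta E)}$ for
$2<\beta<2.288$. It also gives a lower bound for $\bar d^{(bdd)}$ that
depends on a conjecture. Among related work, Frougny and Steiner~\cite{FS}
treat signed expansions of minimal weight in Pisot bases, Ref.~\cite{BCH}
describes the digit frequencies of greedy expansions, and
Refs.~\cite{Ba,BK} construct expansions of every interior point with
controlled digit frequencies, for ranges of bases depending on the alphabet.

Here we show that the behaviour of $\bar d(\beta)$ is governed by the
arithmetic of $\beta$. Section~\ref{s:switch} describes the underlying
control problem and the origins of the method. Section~\ref{s:res} states
three theorems. Theorem~\ref{t:1} says that the worst case is typical
precisely for non-Pisot $\beta$. Theorem~\ref{t:2} compares $\bar d$ with
the greedy value. Theorem~\ref{t:3} shows that bounded digits suffice, and
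determines when the lower bound is attained. The proofs occupy the rest of
the paper.

\section{The switched system:\\ Motivation and method}\label{s:switch}
A representation with bounded digits corresponds to a bounded orbit of the
control system $x\mapsto\beta x-d$, where choosing $d\in\N$ costs $d$. In
Ref.~\cite{D} this system is the formal small angle limit of a planar
switched system made of a rotation and a diagonal matrix. Conjecture~1 of
that paper expresses the limiting stabilisability radius in terms of
$\bar d^{(bdd)}$. We neither use nor settle the conjecture.

Our strategy uses long blocks of digits that are cheap for most states,
together with a little randomness. For non-Pisot $\beta$ we arrange that
\emph{every} stationary measure of the resulting Markov chain has bounded
density. No initial state can then hold the chain in the expensive region.
For algebraic $\beta$ different digit strings can have the same value, so
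the randomness must be designed so that later digits cannot cancel it.
Salem numbers need the most care.

Several ideas are borrowed. Invariant densities for random beta expansions
were studied in Ref.~\cite{DV}. The principle that entropy at very fine
scales forces smoothing is due to Hochman~\cite{Ho}, and our comparison of
nearby orbits is in the spirit of the drift argument of Benoist and
Quint~\cite{BQ}. For transcendental $\beta$ we study common factors of
polynomials that are small at $1/\beta$, as do Breuillard and
Varj\'u~\cite{BV,Va}. We combine this with the method of Regev and
Stephens-Davidowitz~\cite{RS} for counting lattice points. In Pisot bases
we use the familiar boundedness of carries, as in Refs.~\cite{Sc,FS}.

The equality in Theorem~\ref{t:3} also needs a dimension formula of Rapaport
and Varj\'u~\cite{RV}, which extends Ref.~\cite{Va}. That formula has
recently been generalised to all self-similar measures on the
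line~\cite{KK,OA}. Such results concern typical points, whereas $\bar d$
involves every point.

\section{Results}\label{s:res}
An algebraic integer $\beta>1$ is a Pisot number if its other conjugates lie
in the open unit disc. It is a Salem number if they lie in the closed disc,
with at least one on the circle. ``Almost every'' refers to Lebesgue measure.

\begin{theorem}\label{t:1}
Let $\beta>1$ and $J\in\Z\cup\{-\infty\}$.\\
(a) If $\beta$ is not Pisot, then $\bar d_J(\beta,u)=\bar d(\beta)$ for
almost every $u>0$.\\
(b) If $\beta$ is Pisot, there is $\delta>0$ such that
$\bar d_J(\beta,u)\leq\bar d(\beta)-\delta$ for almost every $u>0$.
\end{theorem}

In base $2$, for example, typical numbers need mean digit $1/2$ and the
worst need $1$. Part (a) says that in a non-Pisot base no number at all is
more expensive than a typical one.

Let $\rho$ be the real root of $x^3-x-1$. Let $MB$ be the set of $\beta$ for
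which the greedy expansion $d_\beta(1)$ of unity has non-increasing digits.
Theorem~1(a) of Ref.~\cite{D} gives $\bar d=\bar d^{(\beta E)}$ on
$\{\rho\}\cup MB$.

\begin{theorem}\label{t:2}
(a) If $\beta>1$ is not Pisot, then $\bar d(\beta)<\bar d^{(\beta E)}(\beta)$.\\
(b) Let $b\geq1$ be an integer, and let $\beta$ be the positive root of
\[x^3-(2b+1)x^2-bx-(b+1).\]
Then $\beta\notin\{\rho\}\cup MB$, but
$\bar d(\beta)=\bar d^{(\beta E)}(\beta)=2b$.
\end{theorem}

For $\beta\notin\{\rho\}\cup MB$, Theorem~1(b) of Ref.~\cite{D} finds some
$u$ whose greedy expansion is not optimal, provided one of three further
conditions holds. As noted there, the conditions cover all Pisot numbers.
Part (a) therefore removes the need for them, and in every non-Pisot base it
gives a strict inequality between the suprema as well. Part (b) shows that
this stronger conclusion does not extend to all $\beta\notin\{\rho\}\cup MB$.

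Let $F(x)=(x+1)^{x+1}/x^x$, an increasing bijection from $[0,\infty)$ to
$[1,\infty)$.

\begin{theorem}\label{t:3}
Let $\beta>1$.\\
(a) $\bar d^{(bdd)}(\beta)=\bar d(\beta)$.\\
(b) $\bar d(\beta)\geq F^{-1}(\beta)$, with equality if and only if $\beta$
is transcendental.
\end{theorem}

Part (a) answers a question of Ref.~\cite{D}, where
$\bar d^{(bdd)}\geq F^{-1}$ was derived from the conjecture. Part (b) gives,
for instance, $\bar d(e)=F^{-1}(e)\approx0.5422$, against the greedy value
$4/3$. It also shows that $\bar d$ is discontinuous at every algebraic
$\beta>1$.

It remains open to evaluate $\bar d$ at a general Pisot number, and to list
the Pisot numbers for which it equals the greedy value. Our proof of
Theorem~\ref{t:1}(a) uses compactness, and gives no estimate of the block
length needed to approach $\bar d$.

\section{Proof of Theorem 1(a)}
For $z\geq0$ define
\begin{equation}
c(z)=\min\{P(1):P\in\N[X],\ 0\leq z-P(\beta)<1\},
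\end{equation}
and put
\begin{equation}
a_n=\int_0^1c(\beta^nx)\,dx,\qquad a=\liminf_{n\to\infty}\frac{a_n}{n}.
\end{equation}
The greedy expansion gives $c(z)=O(\log(2+z))$. Also $c(z+y)\leq c(z)+1$ if
$0\leq y\leq1$, or if $y=\beta^j$ with $j\in\N$.

Let $\alpha>0$ and $q=\alpha/(1+\alpha)$. The number of $P\in\N[X]$ with
$\deg P<n$ and $P(1)\leq\alpha n$ is at most
\begin{equation}\label{e:count}
q^{-\alpha n}\sum_{\deg P<n}q^{P(1)}=q^{-\alpha n}(1-q)^{-n}=F(\alpha)^n.
\end{equation}
Each $P$ serves an interval of $z$ of length one, so $a\geq F^{-1}(\beta)>0$.

The first lemma is a one-sided version of the method of bounded differences.
It implies that $\bar d(\beta)\geq a$ for every $\beta>1$.

\begin{lemma}\label{l:tail}
For any $\beta>1$ and $0<\alpha<a$, the set
$\{u>0:\bar d_{-\infty}(\beta,u)<\alpha\}$ has Hausdorff dimension less than $1$.
\end{lemma}

\begin{proof}
If $U$ is uniform on $[0,\beta^j)$, with $j\in\N$, and $z,t\geq0$, then
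\begin{equation}\label{e:shift}
\E c(z+t+U)\leq\E c(z+U)+c(t\beta^{-j})+1.
\end{equation}
Indeed, let $P$ attain $c(t\beta^{-j})$. Then $t+U=\beta^j(P(\beta)+e)+U'$,
where $e\in\{0,1\}$ and $U'$ is again uniform on $[0,\beta^j)$.

Choose $l$ with $l(a-\alpha)>2$ and $b=\beta^l\geq6\beta$. Let the $U_i$ be
independent and uniform on $[0,b^i)$, and set
\[
m_i(z)=\E c(z+U_0+\dots+U_i),\qquad \Gamma=1+\max_{[0,2b]}c,\qquad\theta=\Gamma^{-2}.
\]
Fix $z\geq0$. Let $Z=m_i(z+U_{i+1})$ and $z_*=\inf_{0\leq y<b^{i+1}}m_i(z+y)$,
and put $Z'=\min(Z,z_*+\Gamma)$. The quantity $m_i(z+b^{i+1}+U_{i+1})$ is at
most $Z+1$, and by (\ref{e:shift}) it is at most $z_*+\Gamma$. Hence
$m_{i+1}(z+b^{i+1})\leq\E Z'+1$. Since $Z'\in[z_*,z_*+\Gamma]$, Hoeffding's
lemma gives
\[
\E e^{-\theta m_i(z+U_{i+1})}\leq\E e^{-\theta Z'}
\leq e^{2\theta-\theta m_{i+1}(z+b^{i+1})}.
\]
Iterating, and using $m_0\leq c+1$, we find for $S=U_1+\dots+U_N$ that
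\begin{equation}\label{e:exp}
\E e^{-\theta c(S)}\leq\exp\bigl(\theta(2N+1)-\theta m_N(b+\dots+b^N)\bigr).
\end{equation}

Put $n=lN$ and $k=\lceil\sqrt n\rceil$. Let $0\leq z\leq3b^N$, and let $t$ be
independent and uniform on $[0,\beta^{n+k})$. The laws of $z+t+U_N$ and $t$
differ by $O(\beta^{-k})$ in total variation, so (\ref{e:shift}) gives
$a_{n+k}\leq\E c(z+U_N)+O(k)$. Thus $m_N(b+\dots+b^N)\geq an-o(n)$. The
density of $S/b^N$ equals $1$ on $[2/b,1]$. By (\ref{e:exp}) and Markov's
inequality there is $\delta>0$ such that
\[
A_n=\{x\in[2/b,1]:c(\beta^nx)\leq\alpha n\}
\]
has measure at most $e^{-\delta n}$ for all large multiples $n$ of $l$.

Suppose that $u\in[3/b,1/2]$ has a representation with mean digit less than
$\alpha$, and let $u_n=\sum_{j\leq n}d_j\beta^{-j}$. For large $n$ we have
$0\leq u-u_n\leq n^2\beta^{-n}$ and $[u_n,u_n+\beta^{-n})\subseteq A_n$. Now
$A_n$ contains at most $\beta^ne^{-\delta n}$ disjoint intervals of length
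$\beta^{-n}$. So, for all large multiples $n$ of $l$, the point $u$ lies in a
union of that many intervals of length $O(n^2\beta^{-n})$, chosen
independently of $u$. This bounds the dimension within $[3/b,1/2]$. The set
in the lemma is invariant under multiplication by $\beta^{\pm1}$, so the
result follows.
\end{proof}

It remains to represent every $u$ with mean digit close to $a$. A non-Pisot
$\beta$ is of one of three types.
\begin{itemize}
\item[(T)] $\beta$ is transcendental.
\item[(E)] $\beta$ is algebraic and $|\beta|_*>1$, where $|\cdot|_*$ is either
a non-archimedean absolute value on $\Q(\beta)$, or the modulus in a complex
embedding other than the identity.
\item[(S)] $\beta$ is a Salem number. We then fix a conjugate $\omega$ with
$|\omega|=1$.
\end{itemize}

\begin{lemma}\label{l:block}
Along a sequence $L\to\infty$ there are step functions
$z\mapsto P_z\in\N[X]$ on $[0,6\beta^L]$ with
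\[
\deg P_z<L,\qquad0\leq z-P_z(\beta)<1,\qquad P_z(1)=O(L).
\]
Outside a set of measure $o(\beta^L)$ they satisfy $P_z(1)\leq(a+o(1))L$ and,
in case (S), $|P_z(\omega)|=o(L)$.
\end{lemma}

\begin{proof}
Let $l\to\infty$ with $a_l/l\to a$. Put $b=\beta^l$, $m=\lceil b^{3/4}\rceil$
and $L=lm+1$. For integers $0\leq k<b$ let $R_k$ attain $c(k)$. Write
$z/b^m=k_0+y_0$ with $k_0\in\N$ and $y_0\in[0,1)$. For $1\leq i\leq m$ define
\[
k_i=\lfloor by_{i-1}\rfloor,\qquad by_{i-1}-R_{k_i}(\beta)=e_i+y_i,
\qquad e_i\in\{0,1\},\quad y_i\in[0,1).
\]
Then $P_z=k_0X^{lm}+\sum_{i=1}^m(R_{k_i}+e_i)X^{l(m-i)}$ has the first three
properties. The terms $k_0$ and $e_i$ contribute $O(m)=o(L)$ to $P_z(1)$ and
to $P_z(\omega)$.

If $y_{i-1}$ is uniform on $[0,1)$, then so is $y_i$, conditionally on any
value $k_i<\lfloor b\rfloor$. So for uniform $y_0$, up to an error $m/b=o(1)$
in total variation, $k_1,\dots,k_m$ are independent and uniform on
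$\{0,\dots,\lfloor b\rfloor-1\}$. Since $c(k)\leq1+\int_{k-1}^kc$ for $k\geq1$,
the sum $\sum_iR_{k_i}(1)$ then has mean at most $(a+o(1))L$. Its standard
deviation is $O(l\sqrt m)=o(L)$.

In case (S) the norm of $\beta^l-1$ is a nonzero integer, so
$|\omega^l-1|^{-2}=O(b)$. Summing a geometric series, we see that
$\sum_iR_{k_i}(\omega)\omega^{l(m-i)}$ has mean $O(l\sqrt b)=o(L)$. Its
standard deviation is again $O(l\sqrt m)$. Chebyshev's inequality completes
the proof.
\end{proof}

Take a large $L$ from Lemma~\ref{l:block}. Put $B=\beta^L$,
$\ell=\lceil\sqrt L\rceil$ and $I=[1,6]$. The following procedure defines a
Markov chain $(x_n)$ on $I$. The constant $\tau_0\in[0,B-4]$ and the law of
$Q$ are specified below.

\begin{algorithm}\label{a:chain}
Input: A state $x\in I$.\\
Step 1: Draw $U$ uniformly from $[2,4]$, and set $\zeta=Bx-\tau_0-U$.\\
Step 2: Draw $Q\in\N[X,X^{-1}]$ with $|Q(\beta)-\tau_0|\leq1$, from a
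finitely supported law that depends only on $P_\zeta$.\\
Step 3: Output the block $W=P_\zeta+Q$, and move to $Bx-W(\beta)$.
\end{algorithm}

The new state equals $(\zeta-P_\zeta(\beta))+U-(Q(\beta)-\tau_0)$, so it lies
in $I$.

In case (T), take $Q=0$ and $\tau_0=0$.

In case (E), take fractional parts $t_0=\{p\beta\}$ and
$t_{i+1}=\{\beta t_i\}$, for a fixed integer $p\geq1$ chosen so that
$|t_i|_*$ grows exponentially. If $|\cdot|_*$ is non-archimedean, $p=1$ will
do. Otherwise any large $p$ will do, since $|t_0|_*\to\infty$ with $p$ and
$|t_{i+1}|_*\geq|\beta|_*|t_i|_*-\beta$. We have
$t_\ell=Q^+(\beta)-Q^-(\beta)$, where $Q^\pm\in\N[X]$ have degree at most
$\ell+1$ and digit sum $O(\ell)$. Put $\tau_0=Q^-(\beta)$, and let $Q=Q^\pm$
with probability $1/2$ each.

In case (S), take $\tau_0=0$. The powers of $\omega$ are dense in the circle.
So for a fixed $i_0$ we can solve
\[
\sum_{i=0}^{i_0}r_i\omega^i=-1-\omega^\ell P_\zeta(\omega),\qquad
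0\leq r_i=O(1+|P_\zeta(\omega)|).
\]
Round each $r_i$ up or down at random, to an integer $N_i$ with $\E N_i=r_i$.
With an independent fair sign, put $Q=X^{-\ell}(1\pm1+\sum_iN_iX^i)$. Then
$0\leq Q(\beta)=O(L\beta^{-\ell})$, which is at most $1$ for large $L$.
Moreover $W(\omega)=\omega^{-\ell}(\pm1+\sum_i(N_i-r_i)\omega^i)$. Hence, from
every state,
\begin{equation}\label{e:mart}
\E W(\omega)=0,\qquad\E|W(\omega)|^2\geq1,\qquad|W(\omega)|\leq C_1=i_0+2.
\end{equation}

In all cases only finitely many blocks occur, and $W(1)=O(L)$. Let $\chi(x)$
be the expectation of $W(1)$ from the state $x$. If $x$ has a law $\mu$ with
density at most $1$, then $\zeta$ has density at most $1/B$. So by
Lemma~\ref{l:block}, uniformly over such $\mu$,
\begin{equation}\label{e:cost}
\int\chi\,d\mu\leq(a+o(1))L.
\end{equation}

We now fix $L$, and allow constants to depend on it. Let $\PP$ be the Markov
operator. Steps from $x$ and $x'$ can be coupled to give the same block,
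except with probability at most $B|x-x'|/2$. While the blocks agree, the
difference of the states is multiplied by $B\geq2$ at each step. Thus for
Borel $f:\R\to[0,\eta]$,
\begin{equation}\label{e:couple}
\bigl|\PP^Nf(x')-\PP^N[f(\cdot+t)](x)\bigr|\leq\eta|t|,\qquad t=B^N(x'-x).
\end{equation}
The coupling also shows that $\chi$ is continuous and that $\PP$ preserves
continuity.

Case (T) needs the following lemma, which is proved in Section~\ref{s:lat}.

\begin{lemma}\label{l:gap}
Let $\lambda\in(0,1)$ be transcendental, let $M\geq1$ be an integer, and let
$\mathcal S_n=\{\sum_{j=0}^{n-1}d_j\lambda^j:d_j\in\{0,\dots,M\}\}$. There is
$K=K(\lambda,M)\geq1$, and for each $\varepsilon>0$ there is $C$, with the
following property. For each $n\geq1$ there is a set $\mathcal E$ of at most
$K$ real numbers such that, whenever $0\leq s\leq s'$ and $[s-Cn,s'+Cn]$
misses $\mathcal E$, the part of $\mathcal S_n$ in any interval of length
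$2^{-s}$ is covered by at most $2^{\varepsilon n}$ intervals of length $2^{-s'}$.
\end{lemma}

For a stationary version of the chain and $s\in\N$, let
$h_n(s)=H(\lfloor2^sx_n\rfloor\mid x_0)$ be the conditional entropy in bits.
Then $h_n(0)\leq3$ and $0\leq h_n(s+1)-h_n(s)\leq1$. Also
$h_n(s)\to H(x_n\mid x_0)$ as $s\to\infty$.

\begin{lemma}\label{l:ent}
There are $\kappa>0$ and triples $(n,s,s')$, with $s'-s$ arbitrarily large,
such that $h_n(s')-h_n(s)\geq\kappa(s'-s)$.
\end{lemma}

\begin{proof}
Write $W_1,W_2,\dots$ for the blocks, so that
\begin{equation}\label{e:xn}
x_0-B^{-n}x_n=\sum_{i=1}^nW_i(\beta)B^{-i}.
\end{equation}

(T) A given block confines $\zeta$ to an interval of length one, so it has
probability at most $1/2$. Since $\beta$ is transcendental and $\deg W_i<L$,
the sum (\ref{e:xn}) determines the blocks. Hence $H(x_n\mid x_0)\geq n$.
This sum lies in $\mathcal S_{nL+1}$, for $\lambda=1/\beta$ and a fixed $M$.
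Apply Lemma~\ref{l:gap} with $\varepsilon=1/(4(K+1)L)$, shifting the scales by
$n\log_2B$. We obtain $K$ intervals in $[0,\infty)$, with integer endpoints
and length $C'n$, such that $h_n$ increases by at most $\varepsilon(nL+1)+1$
on each complementary interval. There are at most $K+1$ of the latter. For
large $n$, therefore, $h_n$ increases by at least $n/(2K)$ on one of the $K$
intervals.

(E) Given $\zeta$, there are two equally likely next states, which differ by
$t_\ell$. If both could lead to the same state at the same time, then
$t_\ell$ would be a finite sum $\sum_{i\geq1}(W_i-W_i')(\beta)B^{-i}$. Since
$|W(\beta)|_*\leq CL|B|_*$ with $C$ independent of $L$, this would give
$|t_\ell|_*=O(L)$, which is false for large $L$. By induction, each value of
$x_n$ has probability at most $2^{-n}$ given $x_0$. Two such values differ by
the value at $\beta$ of an integer polynomial with degree less than $nL$ and
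bounded coefficients. By Liouville's inequality, distinct values are at least
$2^{-Cn}$ apart, for some integer $C$. Thus $h_n(Cn)\geq n$, and we take
$s=0$, $s'=Cn$.

(S) The conjugate of (\ref{e:xn}) is
$M_n=\sum_{i\leq n}W_i(\omega)\omega^{-Li}$, a martingale by (\ref{e:mart}).
We need a polynomial bound on its atoms; see Ref.~\cite{GPZ} for bounds of
this type. Let $\Delta$ be an increment, conditioned on the past. Let
$\theta=1/(8C_1^2)$, $y\in\mathbb C$ and $m\geq1$. Hoeffding's lemma, and the
inequality $e^{-v}\leq1-v/2$ on $[0,1]$, give respectively
\[
\E e^{-4\theta\,\mathrm{Re}(\bar y\Delta)/m}\leq e^{\theta|y|^2/m^2},\qquad
\E e^{-2\theta|\Delta|^2/m}\leq e^{-\theta/m}.
\]
By the Cauchy--Schwarz inequality,
\[
\E e^{-\theta|y+\Delta|^2/m}\leq e^{-\theta/(2m)}e^{-\theta|y|^2/(m+1)}.
\]
Apply this to the increments in reverse order, with $m=1,\dots,n$. We get
\[
\Pr(M_n=y\mid x_0)\leq\E\bigl[e^{-\theta|M_n-y|^2}\mid x_0\bigr]\leq n^{-\theta/2},
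\]
so $H(x_n\mid x_0)\geq(\theta/2)\log_2n$. A Salem number is a unit. Hence two
values of $x_n$ reached from $x_0$ differ by an algebraic integer whose other
conjugates are $O(n)$. For large $n$, distinct values are therefore at least
$n^{-D}$ apart, where $D=\deg\beta$. Take $s=0$ and $s'=\lceil D\log_2n\rceil$.
\end{proof}

\begin{lemma}\label{l:ac}
Every stationary probability measure $\mu$ of Algorithm~\ref{a:chain} has a
density bounded by $1$.
\end{lemma}

\begin{proof}
By the ergodic decomposition we may assume that $\mu$ is ergodic. The chain
has finitely many affine branches, so it preserves absolute continuity. The
absolutely continuous part of $\mu$ is therefore stationary, and $\mu$ is
either singular or absolutely continuous.

Fix an integer $q\geq8/\kappa$. In an interval $[s,s']$ from
Lemma~\ref{l:ent}, discard the first $\lfloor\kappa(s'-s)/4\rfloor$ scales and
cut the rest into pieces of length $q$. This yields pairs $(n,j)$, with $j$
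arbitrarily large, such that $h_n(j+q)-h_n(j)\geq4$. Let $x=x_n$, and let $x'$
be a conditionally independent copy of it, given $x_0$ and
$\lfloor2^jx_n\rfloor$. Then $|x-x'|<2^{-j}$. Let $\Omega$ be the event that
$|x-x'|\geq2^{-j-q}$. Outside $\Omega$, knowing $x'$ leaves at most three
values for $\lfloor2^{j+q}x\rfloor$. So
\[
4\leq H(\lfloor2^{j+q}x\rfloor\mid x_0,\lfloor2^jx\rfloor,x')
\leq1+\log_23+q\Pr(\Omega),
\]
and $\Pr(\Omega)\geq1/q$.

Suppose that $\mu$ is singular, and put $\eta=1/(4q)$. Choose a smooth,
compactly supported $g:\R\to[0,1]$ with $\int g\,d\mu\geq1-\eta$ and
$\int g\,dx\leq\eta$. Let $f(y)=\int_{-\infty}^yg$. Given $\tau>0$, choose $N$
with $\tau/B<B^N2^{-j}\leq\tau$. On $\Omega$, the number $t=B^N(x'-x)$
satisfies $2^{-q}\tau/B\leq|t|\leq\tau$. By (\ref{e:couple}) and Taylor's
theorem,
\[
|\PP^Nf(x')-\PP^Nf(x)-t\PP^Ng(x)|\leq\eta|t|+t^2\|g'\|_\infty.
\]
Divide by $|t|$ and integrate over $\Omega$. Since $\E[1-\PP^Ng(x)]\leq\eta$,
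\begin{equation}\label{e:contra}
\frac1q-\eta\leq\eta+\tau\|g'\|_\infty+\frac{2^qB}{\tau}\,\E|\PP^Nf(x')-\PP^Nf(x)|.
\end{equation}
Both $(x_0,x)$ and $(x_0,x')$ have the law of $(x_0,x_n)$, and
\[
\E|\PP^Nf(x_n)-\PP^{N+n}f(x_0)|^2=\|\PP^Nf\|_{L^2(\mu)}^2-\|\PP^{N+n}f\|_{L^2(\mu)}^2.
\]
The norms decrease to a limit, so this tends to zero as $N\to\infty$,
uniformly in $n$. In (\ref{e:contra}) let $j\to\infty$ and then $\tau\to0$.
We obtain $1/q\leq2\eta$, a contradiction.

Hence $\mu$ has a density. Fix $t>0$ and let $f$ be the indicator of
$(y,\infty)$. Integrate (\ref{e:couple}), with $x'=x+tB^{-N}$, against
$d\mu(x)$. As $N\to\infty$, the measure of the set where $x'\notin I$ tends to
zero, and the translate of $\mu$ by $tB^{-N}$ tends to $\mu$ in total
variation. By stationarity,
$\mu((y-t,y])=\int f(\cdot+t)\,d\mu-\int f\,d\mu\leq t$.
\end{proof}

{\bf Proof of Theorem~\ref{t:1}(a):}
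Let $\alpha>a$. By (\ref{e:cost}) and Lemma~\ref{l:ac}, we can choose $L$ so
that $\int\chi\,d\mu<\alpha L$ for every stationary $\mu$. Then for some $n$
we have $\sum_{i<n}\PP^i\chi\leq\alpha Ln$ throughout $I$. Otherwise, a weak
limit of time averaged laws, started at points violating this bound, would be
a stationary measure with $\int\chi\,d\mu\geq\alpha L$.

So from every $x\in I$ there is a path of $n$ steps in $I$ with digit sum at
most $\alpha Ln$. Concatenating such paths gives
$x=\sum_{i\geq1}W_i(\beta)B^{-i}$. This is a representation with digits in
positions $j\geq1$ and mean digit at most $\alpha$. Given any $u>0$, choose
$j\geq J$ with $\beta^ju\geq1$. The digit $d_j=\lfloor\beta^ju\rfloor-1$
leaves a remainder in $\beta^{-j}I$. Thus $\bar d_J(\beta,u)\leq a$ for every
$u$. Lemma~\ref{l:tail} gives the reverse inequality for almost every $u$. In
particular $\bar d(\beta)=a$.\qed

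\section{Proof of Lemma~\ref{l:gap}}\label{s:lat}
We first need a form of the reverse Minkowski theorem in which the Gaussian
parameter does not depend on the dimension. The argument is that of Regev and
Stephens-Davidowitz~\cite{RS}, with Pisier's theorem supplying the position of
the convex body. We quote two results about an origin-symmetric convex body
$V\subset\R^n$.
\begin{itemize}
\item[(i)] (Pisier~\cite[Chapter 7]{Pi}.) There are an absolute constant $C$
and an invertible linear image $V'$ of $V$ such that, for all $r\geq1$, the
body $V'$ is covered by at most $e^{Cn/r}$ balls of radius $r$, and the unit
ball is covered by at most $e^{Cn/r}$ translates of $rV'$.
\item[(ii)] (Cordero-Erausquin, Fradelizi and Maurey~\cite{CFM}.) If $\gamma$
is a centred, rotation invariant Gaussian measure and $S$ is a symmetric
matrix, then $\tau\mapsto\gamma(e^{\tau S}V)$ is log-concave.
\end{itemize}
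The covolume of a lattice is taken in its own linear span.

\begin{lemma}\label{l:rm}
For each $\varepsilon>0$ there is $t>0$ with the following property. If
$\Lambda$ is a Euclidean lattice of any rank $n$, all of whose sublattices
have covolume at least $1$, then
$\sum_{y\in\Lambda}e^{-t|y|^2}\leq e^{\varepsilon n}$.
\end{lemma}

\begin{proof}
Let $\gamma$ have density $(t/\pi)^{n/2}e^{-t|x|^2}$. We first choose $t$ so
that every symmetric convex body $V$ of volume at least $1$, in any dimension,
satisfies
\begin{equation}\label{e:pos}
\sup_{A\in SL_n(\R)}\gamma(AV)\geq e^{-\varepsilon n}.
\end{equation}
By (i) with $r=1$, the volume of $V'$ is at most $(C'/\sqrt n)^n$, with $C'$
absolute. So $V'=\kappa AV$ with $A\in SL_n(\R)$ and $0<\kappa\leq C'/\sqrt n$.
The centred ball of radius $\sqrt n/(C'r)$ is then covered by $e^{Cn/r}$
translates of $AV$. Each has measure at most $\gamma(AV)$, by Anderson's
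inequality. The ball has measure at least $1-(C'r)^2/(2t)$, by Markov's
inequality. Choose $r\geq1$ with $C/r\leq\varepsilon/2$, and then $t$ so that
this lower bound exceeds $e^{-\varepsilon/2}$. This proves (\ref{e:pos}).

Let $g(\Lambda)=\gamma(V)$, where $V$ is now the Voronoi cell of $\Lambda$. By
symmetry, $1=\sum_y\gamma(V+y)\geq g(\Lambda)\sum_ye^{-t|y|^2}$. So it
suffices to prove $g(\Lambda)\geq e^{-\varepsilon n}$, which we do by
induction on $n$. The cell $V$ has the largest Gaussian measure of any
fundamental domain, and for $A\in SL_n(\R)$,
\begin{equation}\label{e:vor}
g(A\Lambda)=(t/\pi)^{n/2}\int_V\max_{y\in\Lambda}e^{-t|A(x+y)|^2}\,dx.
\end{equation}
In particular $g$ is continuous. By Mahler's compactness criterion, we may
assume that $\Lambda$ minimises $g$ among the lattices of its covolume that
satisfy the hypothesis.

Suppose that a sublattice $\Lambda'$ of rank strictly between $0$ and $n$ has
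covolume $1$. It is then primitive. Both $\Lambda'$ and the projection
$\Lambda''$ of $\Lambda$ orthogonal to it satisfy the hypothesis. The product
of their Voronoi cells is a fundamental domain for $\Lambda$. So
$g(\Lambda)\geq g(\Lambda')g(\Lambda'')\geq e^{-\varepsilon n}$.

Otherwise, since the covolumes of sublattices form a discrete set, $A\Lambda$
satisfies the hypothesis for all $A\in SL_n(\R)$ near the identity. The
integrand in (\ref{e:vor}) is uniformly Lipschitz in such $A$. For $x$
interior to $V$, its maximum is attained at $y=0$ once $A$ is close enough to
the identity. By dominated convergence, $g(A\Lambda)$ and $\gamma(AV)$ have
the same derivative at the identity, and this vanishes by minimality. By (ii)
and the polar decomposition, the identity maximises $\gamma(AV)$ on
$SL_n(\R)$. Now (\ref{e:pos}) applies.
\end{proof}

{\bf Proof of Lemma~\ref{l:gap}:}
For $s\geq0$, give $\R[X]$ the Euclidean norm
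\[
\|Q\|_s^2=\|Q\|^2+4^sQ(\lambda)^2,
\]
where $\|Q\|$ is the $\ell^2$ norm of the coefficients. For a finite
dimensional subspace $V\subset\Q[X]$, let $D_s(V)$ be the covolume of
$V\cap\Z[X]$, with $D_s(0)=1$. Put $\delta_s(V)=D_s(V)T^{-\dim V}$, where
$T>1$ will depend only on $M$ and $\varepsilon$. Among the subspaces of
$\Q[X]_{<n}$, the polynomials of degree less than $n$, let $V_s$ be a
minimiser of $\delta_s$ of largest dimension. It exists because only finitely
many of these subspaces have $D_s\leq T^n$. This is a term of the canonical
(Harder--Narasimhan) filtration; see Ref.~\cite{RS}. Let $\mathcal Q$ be the
set of integer polynomials of degree less than $n$ with coefficients in
$[-M,M]$.

Every sublattice of rank $r$ in the quotient of $\Z[X]_{<n}$ by $V_s\cap\Z[X]$
has covolume at least $T^r$. If $Q\in\mathcal Q$ and $|Q(\lambda)|\leq2^{-s}$,
then $\|Q\|_s^2\leq2M^2n$. Apply Lemma~\ref{l:rm}, with $\varepsilon/4$, to the
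quotient scaled by $1/T$. For large $T$, the number of cosets of $V_s$ that
contain such a $Q$ is at most
\begin{equation}\label{e:cosets}
\exp(\varepsilon n/4+2tM^2n/T^2)\leq2^{\varepsilon n}.
\end{equation}

Next, for $s\leq s'$, $i\in\N$ and any finite dimensional $U\subset\Q[X]$, we
claim that
\begin{equation}\label{e:sub}
\delta_s(U+X^iV_{s'})\leq\delta_s(U).
\end{equation}
Let $V'=\{Q\in V_{s'}:X^iQ\in U\}$. Multiplication by $X^i$ induces an
isomorphism from $V_{s'}/V'$ to $(U+X^iV_{s'})/U$. It maps lattice points to
lattice points. It does not increase the quotient norms, because
$\|X^iQ\|_s\leq\|Q\|_{s'}$. Hence
$\delta_s(U+X^iV_{s'})/\delta_s(U)\leq\delta_{s'}(V_{s'})/\delta_{s'}(V')\leq1$,
as claimed. Taking $U=V_s$ and $i=0$ shows that $V_{s'}\subseteq V_s$.

Suppose that $V_s\neq0$, and let $G_s\in\Z[X]$ be the primitive greatest
common divisor of its elements. Choose $A\in G_s^{-1}V_s$ of maximal degree
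$k<n$. There is $A'\in G_s^{-1}V_s$ coprime to $A$, since a rational vector
space is not a finite union of proper subspaces. B\'ezout's identity gives
$A\Q[X]_{<n}+A'\Q[X]_{<n}=\Q[X]_{<n+k}$. Therefore
\[
U=\sum_{i<n}X^iV_s=G_s\Q[X]_{<n+k}.
\]
Repeated use of (\ref{e:sub}) gives $D_s(U)\leq T^{2n}$. By Gauss's lemma, the
polynomials $X^iG_s$ with $i<n+k$ are a basis of $U\cap\Z[X]$. Each is at
distance at least $1$ from the span of its predecessors, because its leading
coefficient is a nonzero integer. So
\begin{equation}\label{e:G}
2^s|G_s(\lambda)|\leq\|G_s\|_s\leq D_s(U)\leq T^{2n}.
\end{equation}

Call $s$ active if $V_s\cap\mathcal Q\neq\{0\}$. If no $s$ is active, take
$\mathcal E=\emptyset$. Otherwise, since these finite sets are nested, a
single nonzero $Q_*\in\mathcal Q$ lies in $V_s$ for all active $s$. Each such
$G_s$ divides $Q_*$. By Jensen's formula, $Q_*$ has at most $k_0(\lambda,M)$
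roots $\xi$ with $0<|\xi|\leq(1+\lambda)/2$, counted with multiplicity. None
equals $\lambda$, which is transcendental. Let $\mathcal E$ consist of the
sums of $-\log_2|\lambda-\xi|$ over subcollections of these roots. It has at
most $K=2^{k_0}$ elements.

Every factor in $\Z[X]$ of a nonzero member of $\mathcal Q$ has Mahler measure
at most $M\sqrt n$. The remaining roots of $Q_*$ are at distance at least
$\min(\lambda,(1-\lambda)/2)$ from $\lambda$. So for active $s$ we have
$-\log_2|G_s(\lambda)|=e+O(n)$ for some $e\in\mathcal E$. Also
$|(Q/G_s)(\lambda)|\leq2^nM\sqrt n$ for $Q\in V_s\cap\mathcal Q$. Together with
(\ref{e:G}), this gives a constant $C$ such that
\[
e\geq s-Cn,\qquad|Q(\lambda)|\leq2^{-e+Cn}\quad\text{for all }Q\in V_s\cap\mathcal Q.
\]
If $[s-Cn,s'+Cn]$ misses $\mathcal E$, then $e>s'+Cn$, and so
$|Q(\lambda)|\leq2^{-s'}$ on $V_s\cap\mathcal Q$. For inactive $s$ this is
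trivially true.

Finally, consider the polynomials defining $\mathcal S_n$ whose values lie in
a given interval of length $2^{-s}$. Their differences belong to $\mathcal Q$.
By (\ref{e:cosets}) they lie in at most $2^{\varepsilon n}$ cosets of $V_s$,
and within one coset their values differ by at most $2^{-s'}$.\qed

\section{Proof of Theorem 1(b)}
Let $\beta$ be Pisot of degree $D$, and write $\bar d=\bar d(\beta)\geq a>0$.
We show that a block of $K$ digits can be rewritten at a cost very close to
$\bar dK$, provided a small reserve of digits is available near its ends. A
typical number contains many stretches that consist only of reserve digits,
and these cost almost nothing.

Let $\varrho<1$ bound both $1/\beta$ and the moduli of the other conjugates of
$\beta$. For $z\in\Z[\beta]$, let $\|z\|$ be the largest modulus of a
conjugate of $z$, including $z$ itself. Then $z=\sum_{l=0}^{D-1}z^{(l)}\beta^l$
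with integers $z^{(l)}=O(\|z\|)$. For a large integer $k$, define the reserve
\begin{equation}
R=A(1+X+\dots+X^{D-1})\sum_{1\leq2^i\leq k^2}\bigl(X^{2^i}+X^{-2^i}\bigr),
\end{equation}
where the positive integer $A=A(\beta)$ is chosen below. The coefficients of
$R$ are at most $AD$, and $R(1)=O(\log k)$. Implied constants in this section
are independent of $k$, unless indicated.

\begin{lemma}\label{l:pisot}
Fix $M$, and let $k$ be large. Suppose that $k^3\leq K\leq\beta^{4k}$, and that
$G\in\Z[X]$ has degree less than $K$ and coefficients in $[-M,M]$. Then
\[
G(\beta)+(1+\beta^K)R(\beta)=P(\beta)
\]
for some $P\in\N[X,X^{-1}]$ with exponents in $[-2k^2,K+2k^2]$ and
$P(1)\leq\bar dK+O(\log k)$.
\end{lemma}

\begin{proof}
Say that $E\in\Z[X,X^{-1}]$ has size at most $m$ if its exponents lie in
$[-m,m]$ and its coefficients lie in $[-e^m,e^m]$. We first show that if
$1\leq m=O(k^{3/2})$, then $E(\beta)+R(\beta)$ has a finite representation with
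non-negative digits of sum $O(m+\log k)$.

Take a power of two $j\in[C_0m,2C_0m]$, so that $j\leq k^2$. Here
$C_0=C_0(\beta)$ is large enough to ensure that $j>m+D$, that
$|E(\beta)|<\beta^j$, and that the other conjugates of $\beta^jE(\beta)$ have
modulus at most $1$. Expand $\beta^j+E(\beta)$ greedily in the powers
$\beta^j,\dots,\beta^{-j}$. The digits have sum $O(m)$. The remainder is
$z\beta^{-j}$, where $z\in\Z[\beta]$ and $\|z\|\leq2+\beta/(1-\varrho)$. Choose
$A$ to bound $|z^{(l)}|$ for all such $z$. Then
$R-X^j+X^{-j}\sum_lz^{(l)}X^l$ has non-negative coefficients. Adding it to the
greedy digits gives the required representation.

Now write $G=\sum_{j=1}^Kg_jX^{K-j}$, and extend $(g_j)_{j\geq1}$ with period
$K$. Choose an integer $g_0=O(1)$ so that $\sum_{j\geq0}g_j\beta^{-j}>0$. This
number has a representation $(d_j)_{j\geq0}$ with mean digit less than
$\bar d+1/K$. Define the carries
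\[
z_t=\sum_{j\leq t}(g_j-d_j)\beta^{t-j}=\sum_{j>t}(d_j-g_j)\beta^{t-j}\in\Z[\beta].
\]
The second expression bounds $z_t$, and the first bounds its other
conjugates. Thus
\begin{equation}\label{e:carry}
\|z_t\|\leq O(1)+\sum_jd_j\varrho^{|j-t|}.
\end{equation}

Put $w=\lfloor k^{3/2}\rfloor$. For $i\geq1$, set $b_i=1$ if
$\sum_{iK-w<j\leq iK+w}d_j\geq k^2$, and $b_i=0$ otherwise. Let
$p_i=iK+wb_i$ and $q_i=(i+1)K-wb_{i+1}$, and put
\[
S_i=\sum_{p_i<j\leq q_i}d_j,\qquad T_i=\sum_jd_j2^{-|j-iK|/K}.
\]
The upper Ces\`aro mean of $S_i+k^2b_i$ is at most $\bar dK+1$, and that of
$T_i$ is $O(K)$. So for some $i$,
\begin{equation}\label{e:choice}
S_i+\tfrac12k^2(b_i+b_{i+1})+T_i/K\leq\bar dK+O(1).
\end{equation}
In particular $T_i=O(K^2)=e^{O(k)}$. For $iK\leq t\leq(i+1)K$ we have
$d_j\leq2T_i2^{|j-t|/K}$, so (\ref{e:carry}) gives $\|z_t\|\leq e^{O(k)}$.
Moreover, the terms with $|j-t|\geq w$ contribute $o(1)$. Hence
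$\|z_{p_i}\|=O(k^2)$ if $b_i=0$, and $\|z_{q_i}\|=O(k^2)$ if $b_{i+1}=0$.

By the definition of the carries,
\[
G(\beta)=\sum_{p_i<j\leq q_i}d_j\beta^{(i+1)K-j}+\beta^KE(\beta)+E'(\beta),
\]
where
\begin{align*}
E(\beta)&=\sum_{iK<j\leq p_i}g_j\beta^{iK-j}-z_{p_i}\beta^{-wb_i},\\
E'(\beta)&=\sum_{q_i<j\leq(i+1)K}g_j\beta^{(i+1)K-j}+z_{q_i}\beta^{wb_{i+1}}.
\end{align*}
We may take $E$ of size $O(k^{3/2})$ if $b_i=1$, and of size $O(\log k)$
otherwise. The same holds for $E'$ and $b_{i+1}$. Absorbing each into one copy
of $R$ gives a total digit sum of at most
$S_i+O(k^{3/2})(b_i+b_{i+1})+O(\log k)$. The lemma now follows from
(\ref{e:choice}).
\end{proof}

{\bf Proof of Theorem~\ref{t:1}(b):}
Let $r_j$ be the coefficient of $X^{-j}$ in $(1+X^{-k})R$, and put
$r=\sum_{j=1}^kr_j\beta^{-j}=O(1)$. Let $v=v_1\dots v_{k+D}$ be the start of the
greedy expansion of $\{r\}$. Then
\[
r=\lfloor r\rfloor+\sum_{j=1}^{k+D}v_j\beta^{-j}+z\beta^{-k-D},
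\qquad z\in\Z[\beta],\quad\|z\|=O(1).
\]
Suppose that $v$ occurs in an expansion, starting at position $t+1$. Without
changing the value, we can then put $r_1\dots r_k$ in the positions $(t,t+k]$,
while altering the digits at $t$ and in $(t+k,t+k+D]$ by $O(1)$. The altered
digits may be negative.

The orbit of $1$ under $x\mapsto\{\beta x\}$ is finite~\cite{Sc}. The $n$th
iterate of this map takes any cylinder of order $n$ onto an interval $[0,y)$,
with $y>0$ in that orbit. So the cylinder of $v$ has length at least
$\beta^{-k}/C$. The map has an ergodic invariant density that is bounded
below~\cite{Re}. Thus, for almost every $x\in[0,1)$, the word $v$ has frequency
at least $\beta^{-k}/C'$ in the greedy expansion of $x$.

For such an $x$, select occurrences of $v$ in turn, always taking the first
that starts at least $2k^3$ places after the previous one, or after the
origin. For large $n$, the number $N$ selected up to position $n$ is at least
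$n\beta^{-2k}$. Make the above replacement at each selected occurrence, and
call $(t,t+k]$ a gap. Divide the other positive positions into blocks with
lengths in $[k^3,\beta^{4k}]$, using $N+O(n\beta^{-4k}+1)$ blocks up to
position $n$.

For each block $(t,t']$, subtract the digits of $X^{-t}R$ and $X^{-t'}R$ from
the sequence. The result is bounded independently of $k$, and vanishes on the
gaps. Its digits at positions $j\leq0$ have value $-x_*$, where $x_*\geq0$ does
not depend on $x$. Hence $x+x_*$ is the sum, over the blocks, of $\beta^{-t'}$
times an expression as in Lemma~\ref{l:pisot}, with $K=t'-t$. This gives a
representation of $x+x_*$ in positions $j\geq-2k^2$. Its digit sum up to
position $n$ is at most
\[
\bar d\,(n-kN)+O(\log k)(N+n\beta^{-4k})+O_k(1).
\]
For large $k$, its mean digit is therefore at most $\bar d-\beta^{-2k}$.

Finally, for almost every $u>0$ and all large $j$, we can write $\beta^ju$ as
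a non-negative integer plus $x+x_*$, with $x$ as above. This proves the
result for every $J$, with $\delta=\beta^{-2k}$.\qed

\section{Proof of Theorem 2}
(a) We use a standard decomposition of greedy expansions into independent
words; compare Ref.~\cite{DKS}. Let $1=\sum_{i\geq1}e_i\beta^{-i}$ be the
quasi-greedy expansion, whose $i$th remainder lies in $(0,\beta^{-i}]$. To each
word $e_1\dots e_{k-1}j$ with $0\leq j<e_k$, attach the half-open interval of
length $\beta^{-k}$ that starts at the value of the word. These intervals
partition $[0,1)$. On each, the greedy expansion begins with the attached
word, and the rescaled remainder maps the interval affinely onto $[0,1)$.

The greedy expansion of a uniform point is thus a concatenation of
independent, identically distributed words. Almost surely its mean digit is
$\gamma>0$, the expected digit sum of a word divided by its expected length.
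Theorem~\ref{t:1}(a) gives $\bar d(\beta)\leq\gamma$.

The word $0$ has positive probability, so some other word has average digit
greater than $\gamma$. The right endpoint of its interval is less than $1$, so
the interval contains the fixed point of the corresponding affine map. The
greedy expansion of that point repeats the word forever. Hence
$\bar d^{(\beta E)}(\beta)>\gamma$.

(b) We have $2b+1<\beta<2b+2$. Put $t_1=\beta-2b-1$ and $t_2=(b+1)/\beta$. Both
lie in $(0,1)$, and $\beta t_1=b+t_2$. So $d_\beta(1)$ has the digits
$2b+1,\,b,\,b+1$, and $\beta\notin\{\rho\}\cup MB$. In a greedy expansion, the
largest digit $2b+1$ is followed by a digit at most $b$. As $3b+1\leq4b$, we
get $\bar d^{(\beta E)}(\beta)\leq2b$.

Let $u=2b/(\beta-1)=1-t_1/(\beta-1)$. We have $\beta(2t_2-1)=1-t_1$ and
$\beta(2t_1-1)=(1-t_1)/\beta-t_1\in(-1,0)$, as well as $\beta(t_2-t_1)=1-t_2$.
It follows that
\begin{equation}\label{e:t}
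t_1<\frac12<t_2,\qquad t_2-t_1<\frac1{2\beta},\qquad u<1-\frac1{2\beta}.
\end{equation}
Take any representation $u=\sum_{j\geq1}d_j\beta^{-j}$ with finite mean digit.
Its states are $x_0=u$ and $x_n=\beta x_{n-1}-d_n\geq0$. Define integers $r_n$,
equal to zero for $n\leq0$, by
\[
r_n=2b-d_n+(2b+1)r_{n-1}+br_{n-2}+(b+1)r_{n-3}.
\]
By induction, $x_n=u+r_n+t_1r_{n-1}+t_2r_{n-2}$.

We claim that $S_n=\sum_{j\leq n}r_j$ is never negative. Suppose that $n$ is
the first index with $S_n\leq-1$. For $0\leq j\leq n$, the inequality
$x_j\geq0$ and (\ref{e:t}) give
\begin{align*}
S_j&\geq(1-t_1)S_{j-1}-(t_2-t_1)S_{j-2}+t_2S_{j-3}-u\\
&>\frac{S_{j-1}+S_{j-3}}2-\frac{S_{j-2}-1}{2\beta}-1.
\end{align*}
For $j=n$ this yields $S_{n-2}-1>\beta(S_{n-1}+S_{n-3})$. For $j=n-1$ it yields
$2S_{n-1}+S_{n-3}>S_{n-2}-2$. These are integers, so
$2S_{n-1}+S_{n-3}\geq S_{n-2}-1$. Since $\beta>2$, the two bounds are
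incompatible, and the claim holds.

It follows that $\sum_{j=0}^{n-1}x_j\geq nu$, and hence
\[
\sum_{j=1}^nd_j=u-x_n+(\beta-1)\sum_{j=0}^{n-1}x_j\geq2bn-x_n.
\]
The mean digit is finite, so the states $x_n=\sum_{j\geq1}d_{n+j}\beta^{-j}$
have bounded Ces\`aro means. They are therefore bounded along a subsequence,
and the mean digit is at least $2b$. Thus $\bar d(\beta)\geq2b$.\qed

\section{Proof of Theorem 3}
(a) Let $\alpha>\bar d(\beta)$. For $m\in\N$, let $K_m$ be the set of sums
$\sum_{j\geq1}d_j\beta^{-j}$ with $d_1+\dots+d_n\leq\alpha n+m$ for all $n$.
These sets are compact and cover $(0,\infty)$. By Baire's theorem, one of them
contains an interval $[v-\eta,v+\eta]$, with $v>\eta>0$. Put $I_0=[v,v+\eta]$,
and fix $k\in\N$ with $\beta^{-k}\leq\eta$.

Let $n$ be large and $x\in I_0$. Then $x-v\beta^{-n}\in K_m$. Subtracting the
first $n$ digits of this number from $x$ leaves $\beta^{-n}(v+r)$, where
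$0\leq r=O(n)$ uniformly in $x$. Expand $r$ greedily down to the power
$\beta^{-k}$. This adds $O(\log n)$ to the digit sum, in positions between
$n-O(\log n)$ and $n+k$, and leaves a remainder in $\beta^{-n}I_0$. Repeating
with the same $n$ gives a bounded representation of $x$, with mean digit at
most $\alpha+O(n^{-1}\log n)$.

For any $u>0$ and large $j$, a single digit in position $j+k$ leaves a
remainder in $\beta^{-j}I_0$. Letting $n\to\infty$, we obtain
$\bar d^{(bdd)}(\beta)\leq\alpha$.

(b) We already have $\bar d(\beta)\geq a\geq F^{-1}(\beta)$, from
(\ref{e:count}) and Lemma~\ref{l:tail}.

Suppose that $\beta$ is algebraic. Let $G\in\Z[X]$ be its minimal polynomial,
of degree $D$, with the sign chosen so that $G(1)>0$. Let $G^+$ be the sum of
its positive terms. A polynomial $P$ attaining some $c(z)$ cannot dominate
$X^iG^+$ coefficientwise, since $P-X^iG$ would then be cheaper. Impose this
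restriction on disjoint groups of $D+1$ consecutive coefficients in
(\ref{e:count}). The number of such $P$ with $\deg P<n$ and $P(1)\leq\alpha n$
is then at most
\[
F(\alpha)^n\bigl(1-q^{G^+(1)}\bigr)^{\lfloor n/(D+1)\rfloor},
\qquad q=\frac{\alpha}{1+\alpha}.
\]
By continuity this is $o(\beta^n)$ for some $\alpha>F^{-1}(\beta)$. Hence
$a>F^{-1}(\beta)$.

Suppose that $\beta$ is transcendental, and let $\alpha>F^{-1}(\beta)$. The
geometric distribution on $\N$ with mean $\alpha'$ has entropy
$\log F(\alpha')$. By truncation, there is a finitely supported distribution
$p$ on $\N$ with mean less than $\alpha$ and entropy $H(p)>\log\beta$, both
logarithms being natural. Let the $\xi_j$ be independent with law $p$.

Rapaport and Varj\'u~\cite[Theorem A.8]{RV} (see also
\cite[Theorem 1.2]{FF}) proved the following. For finitely many maps
$x\mapsto\lambda x+d$, with $0<\lambda<1$, rational $d$ and no exact overlaps,
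the self-similar measure with weights $p$ has dimension
$\min(1,H(p)/\log\lambda^{-1})$. A transcendental $\lambda=1/\beta$ has no
exact overlaps. So the law of $\sum_{j\geq0}\xi_j\beta^{-j}$ has dimension $1$.
By the law of large numbers, it is carried by
$\{u:\bar d_{-\infty}(\beta,u)<\alpha\}$. Lemma~\ref{l:tail} then forces
$a\leq\alpha$. Since $\beta$ is not Pisot, the proof of Theorem~\ref{t:1}(a)
gives $\bar d(\beta)=a=F^{-1}(\beta)$.\qed

\end{document}
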